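# A Short Proof of the Approximation Bound for Conic Programs with Extreme Ray Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing a linear function over the extreme rays of a closed convex cone $K$, subject to $m\ge 2$ linear inequalities with normals in the dual cone and nonnegative right-hand sides. Suppose that the convex relaxation has an optimal solution, and that each point of $K$ can be split into extreme ray elements in two ways: with at most $\mathrm{rank}K$ terms, and within any given halfspace through the origin that contains the point. Tseng stated that the relaxation can then be rounded with ratio $1/\min\{m-1,\mathrm{rank}K\}$, by way of a rank reduction theorem. We give a short proof that uses one decomposition and no rank reduction. A separate argument shows that, under the same assumptions, $m-1$ can be replaced by $m/2$, and an example shows that $m/2$ cannot be lowered.

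**Key words.** Conic relaxation, extreme rays, rank-1 decomposition, approximation ratio.

## 1 Introduction

A solution of a semidefinite relaxation can be rounded by splitting it into rank-1 matrices and rescaling one of them. Sturm and Zhang [4] showed that the splitting can be made to respect any one homogeneous linear inequality, and this has been applied to quadratic optimization over ellipsoids [6, 7, 8]. Tseng [5] carried the approach over to general cones. Our purpose is to give a direct proof of his approximation bound.

Let $K$ be a closed convex cone in a finite-dimensional real Hilbert space $\mathcal H$, and let $\mathrm{extr}K$ consist of the origin and all points on extreme rays of $K$. Given $b^0,\dots,b^m\in\mathcal H$ and $h^1,\dots,h^m\ge0$, the problem is

$$v_{\rm ECP}:=\min\{\langle b^0,x\rangle:\ \langle b^k,x\rangle\le h^k,\ k=1,\dots,m,\ \ x\in\mathrm{extr}K\},\tag{1}$$

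and its convex relaxation is

$$v_{\rm CP}:=\min\{\langle b^0,x\rangle:\ \langle b^k,x\rangle\le h^k,\ k=1,\dots,m,\ \ x\in K\}.\tag{2}$$

Thus $v_{\rm CP}\le v_{\rm ECP}\le0$. We rescale the constraints so that each $h^k$ is $0$ or $1$. We take $m\ge2$, without which the ratio in Theorem 1 is undefined. [A single constraint can be listed twice.]

A *C-decomposition* of $x\in K$ expresses $x$ as a finite sum of elements of $\mathrm{extr}K$. Its *rank* is the number of nonzero terms. The following three assumptions are the hypotheses of [5].

**Assumption 1** *For some integer $\mathrm{rank}K>0$, a C-decomposition of rank at most $\mathrm{rank}K$ can be constructed for every $x\in K$.*

**Assumption 2** *Whenever $b\in\mathcal H$, $x\in K$ and $\langle b,x\rangle\le0$, a C-decomposition $x=\sum_jx^j$ can be constructed with $\langle b,x^j\rangle\le0$ for all $j$.*

**Assumption 3** **(a)** *$\langle b^k,x\rangle\ge0$ for all $x\in K$ and $k=1,\dots,m$.* **(b)** *The minimum in (2) is attained at some $x^*$.*

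The cone $\mathcal S^n_+$ of $n\times n$ real symmetric positive semidefinite matrices satisfies Assumption 1 with $\mathrm{rank}K=n$, and it satisfies Assumption 2 by [4, Proposition 3]. For this cone, bounds that are stronger for large $m$ are known [1, 2], but they use its special structure.

The main result of [5] is its Theorem 2, which is Theorem 1 below. There it is preceded by a rank reduction theorem, and the proofs of both are referred to a report of Ye [7] on $\mathcal S^n_+$. That route first replaces $x^*$ by another optimal solution having at most $r$ terms, and then keeps the best term. We observe that the number of terms need not be controlled. It is enough to bound the sum of the factors by which the terms are rescaled, and a single decomposition of $x^*$ already does this.

Two ingredients come from earlier work. Decomposing along the difference of two constraints is the device of Ye and Zhang [8] for two homogeneous quadratic constraints. Selecting a rescaled term by comparing sums is used by Tseng [6], who obtains the ratio $1/m$ for concentric ellipsoids. We have not had access to [7], and our account of it rests on [5].

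**Theorem 1** *Let $m\ge2$ and $r:=\min\{m-1,\mathrm{rank}K\}$. If Assumptions 1, 2 and 3 hold, then any optimal solution $x^*$ of (2) can be converted into a feasible solution $x$ of (1) with*

$$\langle b^0,x\rangle\le\frac1r\,v_{\rm CP}\le\frac1r\,v_{\rm ECP}.\tag{3}$$

**Proof.** Number the constraints so that $\langle b^1,x^*\rangle\le\langle b^2,x^*\rangle$. Take a C-decomposition $x^*=\sum_jx^j$, from Assumption 1 if $r=\mathrm{rank}K$, and otherwise from Assumption 2 with $b=b^1-b^2$. By Assumption 3(a),

$$0\le\langle b^k,x^j\rangle\le\langle b^k,x^*\rangle\le h^k\le1,\qquad k=1,\dots,m.\tag{4}$$

Let $t_j:=\max_{1\le k\le m}\langle b^k,x^j\rangle$. Then $\sum_jt_j\le r$. In the first case, this is because there are at most $r$ nonzero terms and each $t_j\le1$. In the second case, $\langle b^1,x^j\rangle\le\langle b^2,x^j\rangle$, so the maximum may omit $k=1$ and

$$\sum_jt_j\le\sum_j\sum_{k=2}^m\langle b^k,x^j\rangle=\sum_{k=2}^m\langle b^k,x^*\rangle\le m-1.$$

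The origin and the points $x^j/t_j$ with $t_j>0$ are feasible for (1), the constraints with $h^k=0$ holding by (4). Let $x$ be one of these points with least objective value. Then $\langle b^0,x\rangle\le0$, and $\langle b^0,x^j\rangle\ge t_j\langle b^0,x\rangle$ for every $j$. [If $t_j=0$, this holds because $x^*+x^j$ is feasible for (2) and $x^*$ is optimal.] Summing over $j$ gives

$$v_{\rm CP}\ge\Big(\sum_jt_j\Big)\langle b^0,x\rangle\ge r\langle b^0,x\rangle.$$

Since $v_{\rm CP}\le v_{\rm ECP}$, (3) follows. ■

The proof of Theorem 1 is now complete, and it does not depend on anything below. Section 2 proves the rank reduction theorem of [5] for completeness. Sections 3 and 4 determine the best possible dependence on $m$.

The proofs of our three theorems use only that $\mathrm{extr}K$ is a subset of $K$ closed under nonnegative scaling. Hence they also cover the convention of [5, Section 3], in which $\mathrm{extr}K$ for a product cone means the product of the corresponding sets for the factors.

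In what follows, $e_k$ is the $k$th coordinate vector of $\Re^m$, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We will use the fact that if $\langle b,x\rangle=0$ in Assumption 2, then $\langle b,x^j\rangle=0$ for all $j$, since these numbers are nonpositive and sum to zero.

## 2 Rank Reduction

The next result is [5, Theorem 1], with the point being decomposed made explicit. That point cannot always be $x^*$ itself, since every feasible point is optimal when $b^0=0$. The proof is the usual Carathéodory elimination, and we claim no novelty for it. This elimination is the step that our proof of Theorem 1 avoids.

**Theorem 2** *Let $m\ge2$. If Assumptions 1, 2 and 3(b) hold, then $x^*$ can be converted into an optimal solution of (2) together with a C-decomposition of it of rank at most $\min\{m-1,\mathrm{rank}K\}$.*

**Proof.** If $\mathrm{rank}K\le m-1$, apply Assumption 1 to $x^*$. Otherwise, choose $(\alpha,\beta)\ne(0,0)$ so that $b:=\alpha b^1+\beta b^2$ is orthogonal to $x^*$. Assumption 2 gives a C-decomposition $x^*=\sum_{j=1}^px^j$ with every $x^j$ orthogonal to $b$. The $p$ vectors $(\langle b^k,x^j\rangle)_{k=1}^m$ therefore lie in a subspace of dimension $m-1$.

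If $p\ge m$, these vectors are linearly dependent. So there are $\delta_1,\dots,\delta_p$ with $\max_j\delta_j=1$ such that $d:=\sum_j\delta_jx^j$ is orthogonal to $b^1,\dots,b^m$. For small $\epsilon>0$, both points $x^*\pm\epsilon d$ are feasible for (2), whence $\langle b^0,d\rangle=0$. Then $x^*-d=\sum_j(1-\delta_j)x^j$ is optimal and has fewer than $p$ nonzero terms, all orthogonal to $b$. Repeat until at most $m-1$ terms remain. ■

## 3 Truncated Second-Order Cones

Suppose $m\ge 2$ and

$$\mathcal H=\Re^m,\qquad K=\{x\in\Re^m_+:\ \sqrt2\,\|x\|\le e^Tx\},\qquad\langle x,y\rangle=x^Ty.\tag{5}$$

Let $E:=\{x\in K:\sqrt2\,\|x\|=e^Tx\}$.

**Lemma 1** *For the cone (5), $\mathrm{extr}K=E$, Assumption 1 holds with $\mathrm{rank}K=m$, and Assumption 2 holds.*

**Proof.** Let $0\ne x\in E$ and $x=y+z$ with $y,z\in K$. Then

$$e^Tx=\sqrt2\,\|x\|\le\sqrt2\,\|y\|+\sqrt2\,\|z\|\le e^Tx.$$

Equality in the triangle inequality makes $y$ and $z$ nonnegative multiples of $x$. Thus $E\subseteq\mathrm{extr}K$.

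Now fix $b\in\Re^m$ and $x\in K\setminus E$. Since $(e^Tx)^2>2\|x\|^2$, the Cauchy–Schwarz inequality shows that $x$ has at least three nonzero components. Hence there is $d\neq0$, vanishing outside the support of $x$, with $e^Td=b^Td=0$. The line through $x$ with direction $d$ meets $K$ in a compact segment having $x$ in its relative interior. Each endpoint either lies in $E$ or has smaller support than $x$.

By induction on the size of the support, $x$ is a convex combination of finitely many points $y\in E$ with $b^Ty=b^Tx$. This gives Assumption 2. It also gives $\mathrm{extr}K\subseteq E$, since the summands of a point on an extreme ray lie on that ray. Finally, by Carathéodory's theorem [3], a nonnegative combination of vectors in $\Re^m$ can be reduced to a nonnegative combination of at most $m$ of them. This gives Assumption 1. ■

For this cone, take $b^0=-e$, and $b^k=e_k$, $h^k=1$ for $k=1,\dots,m$. Since $e\in K$, we have $v_{\rm CP}=-m$, and Assumption 3 holds. Any feasible $x$ of (1) lies in $E$ and has components in $[0,1]$, so $(e^Tx)^2=2\|x\|^2\le2e^Tx$. Thus $e^Tx\le2$, with equality at $x=e_1+e_2$. Therefore

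$$v_{\rm ECP}=-2=\frac2m\,v_{\rm CP}.\tag{6}$$

## 4 Further Extensions

A second decomposition shows that (6) is the worst case. We have not found this bound in the literature.

**Theorem 3** *Let $m\ge2$. If Assumptions 1, 2 and 3 hold, then the conclusion of Theorem 1 holds with $r=\min\{m/2,\mathrm{rank}K\}$.*

**Proof.** If $\mathrm{rank}K\le m/2$, apply Theorem 1. If $v_{\rm CP}=0$, take $x=0$. So assume $r=m/2$ and $v_{\rm CP}<0$. Let

$$s(z):=\sum_{k=1}^m\langle b^k,z\rangle,\qquad t(z):=\max_{1\le k\le m}\langle b^k,z\rangle,$$

$$F:=\{z\in K:\ \langle b^k,z\rangle=0\ \text{ whenever }h^k=0\}.$$

By Assumption 3(a), $F$ contains $x^*$ and all terms of any C-decomposition of a point of $F$. If $z\in F$ and $s(z)=0$, then $x^*+z$ is feasible for (2), so $\langle b^0,z\rangle\ge0$.

Call $z\in F$ *good* if

$$s(z)>0\qquad\text{and}\qquad\langle b^0,z\rangle\le\frac{v_{\rm CP}}m\,s(z).$$

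The good points form a convex set. This set contains $x^*$, because $\langle b^0,x^*\rangle=v_{\rm CP}<0$ and hence $0<s(x^*)\le m$. Every C-decomposition of a good point has a good term. Otherwise each term $z$ would satisfy $\langle b^0,z\rangle\ge v_{\rm CP}\,s(z)/m$, strictly when $s(z)>0$, and summing would give a contradiction.

It suffices to find a good $z\in\mathrm{extr}K$ with $t(z)\le s(z)/2$. Indeed, $x:=z/t(z)$ is then feasible for (1), and $\langle b^0,x\rangle\le2v_{\rm CP}/m$.

Let $u$ be a good term of any C-decomposition of $x^*$. If $t(u)\le s(u)/2$, we are done. If not, there is an index $i\in\{1,\dots,m\}$ with $\langle g,u\rangle>0$, where $g:=2b^i-\sum_{k=1}^mb^k$.

*Case 1.* Suppose $\langle g,x^*\rangle\le0$. The segment from $u$ to $x^*$ contains a point $y$ with $\langle g,y\rangle=0$, and $y$ is good. Decompose $y$ by Assumption 2 with $b=g$, and let $z$ be a good term. Then $\langle g,z\rangle=0$, that is, $\langle b^i,z\rangle=s(z)/2$. The other constraint values are nonnegative and sum to $s(z)/2$, so $t(z)=s(z)/2$, as required.

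*Case 2.* Suppose $\langle g,x^*\rangle>0$. Decompose $x^*=\sum_jx^j$ by Assumption 2 with $b=-g$. Then $t(x^j)=\langle b^i,x^j\rangle$ for all $j$, so $\sum_jt(x^j)\le1$. The last paragraph of the proof of Theorem 1, with $1$ in place of $r$, yields a feasible $x$ of (1) with $\langle b^0,x\rangle\le v_{\rm CP}\le2v_{\rm CP}/m$. ■

By (6), for each $m\ge2$ the term $m/2$ in Theorem 3 cannot be replaced by a smaller number under these assumptions alone. For $m=3$ and $\mathrm{rank}K\ge2$, Theorem 3 raises the guaranteed ratio from $1/2$ to $2/3$.
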